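\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\overline{V}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{A short regret proof for kernelized bandits\\
with exploration distributions, and a necessary correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Generic-GP, the kernelized bandit algorithm of Hu, He and
Sutherland, which multiplies a confidence width by a random scalar. Their main
theorem bounds its expected regret for an arbitrary sequence of exploration
distributions. As printed, that theorem is false: the width has a fixed failure
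probability of $1/2$, and this causes linear regret on a two-armed instance.
After a change of one factor inside the logarithm of the width, we prove the
full claimed bound, for all kernels and exploration distributions that the
theorem allows. The randomization is handled by a three-line argument, with no
ghost sample, no saturated arms and no truncation. The same argument shows that
standard Gaussian exploration needs no correction.
\end{abstract}

\section{Introduction}

In a kernelized bandit problem \cite{srinivas,chowdhury,whitehouse}, a learner
collects noisy values of an unknown function $f^*$ of bounded RKHS norm and
competes with the best fixed arm. Upper Confidence Bound (UCB) algorithms
maximize an estimate $\hat f$ plus a width $g$. Hu, He and Sutherland
\cite{hu} study Generic-GP, which maximizes $\hat f+wg$ for a fresh random
scalar $w$ in each round. Their main result \cite[Theorem~2]{hu} asserts that
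its expected regret is
\begin{equation}\label{eq:claim}
O\Big((C_{2,T}+C_{3,T})\sqrt{T\gamma_T}\,\big(R\sqrt{\gamma_T}+D\big)
+\big(R\sqrt{\gamma_T+\ln(TD)}+D\big)\sqrt{T\gamma_T}\Big).
\end{equation}
Here $\gamma_T$ is the maximum information gain, $R$ is the noise level, $D$
bounds the norm of $f^*$, and $C_{2,T},C_{3,T}$ measure the size of the weights
and how rarely they reach $1$.

The difficulty lies in the rounds with $w<1$, when the index need not be
optimistic. The argument in \cite{hu} uses five lemmas, two confidence levels,
a three-term decomposition, Markov's inequality and a ghost sample. We replace
all of these by one observation: \emph{the mean index of every arm is at most
the mean of the winning index, and ``every arm'' includes the one that happens
to be pulled.}

\textbf{Preview of the correction.}
The theorem cannot be proved exactly as printed. With the linear kernel on two
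arms, the original algorithm has linear regret whenever the weights are bounded
above, even for $w\equiv1$ (Theorem~\ref{thm:counter}). We therefore lower the
failure probability used in the width from $1/2$ to $1/(2\sqrt{1+\kappa t})$,
where $\kappa=\sup_xK(x,x)$. We make no other change and add no hypothesis.

\textbf{Preview of Theorem~\ref{thm:main}.}
With the corrected width, the regret is at most
\[
12\,C_{3,T}\sqrt{T\gamma_T}\,\big(2R\sqrt{\gamma_T+1}+D\big).
\]
This is \eqref{eq:claim} without $C_{2,T}$ and without the second summand. One
may instead keep the original algorithm and raise the threshold $1$ in the
exploration condition. The threshold $\sqrt2$ suffices for stationary kernels
(Corollary~\ref{cor:original}).

\textbf{Preview of concrete algorithms.}
For Simple-Bernoulli with parameter $p$ and the corrected width, the proof gives
a factor $1/\sqrt p$ where \cite{hu} has $1/p$. For Simple-Gaussian with the
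\emph{original} width, it gives the bound stated in \cite{hu} with a factor
$\sqrt{\log T}$ removed.

\section{Preliminaries}

\paragraph{Bandit learning.}
The setting is that of \cite{hu}. In round $t$ the learner pulls $X_t$ from a
compact set $\X\subset\mathbb R^d$ and sees $Y_t=f^*(X_t)+\varepsilon_t$. With
$\mathcal F_t=\sigma(X_1,Y_1,\dots,X_t,Y_t)$, the noise obeys
\begin{equation}\label{eq:noise}
\E\big[e^{\lambda\varepsilon_t}\mid\mathcal F_{t-1},X_t\big]\le
e^{\lambda^2R^2/2}\qquad(\lambda\in\mathbb R).
\end{equation}
Given an optimal arm $x_*$, the regret is
$\Reg(T)=\sum_{t=1}^T\E[f^*(x_*)-f^*(X_t)]$.

\paragraph{RKHS.}
The kernel $K$ satisfies $0<\kappa:=\sup_xK(x,x)\le1$, and $f^*$ has norm at
most $D>0$ in its RKHS. Write $k_x=K(\cdot,x)$, so that
$|f^*(x)|=|\langle f^*,k_x\rangle|\le D\sqrt\kappa$. Set
\[
\V_t=I+\sum_{s\le t}k_{X_s}k_{X_s}^\top,\qquad
\hat f_t=\V_t^{-1}\sum_{s\le t}Y_sk_{X_s},\qquad
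\sigma_t(x)=\big\|\V_t^{-1/2}k_x\big\|.
\]

\paragraph{RKHS complexity.}
The maximum information gain $\gamma_T$ is the supremum of
$\frac12\log\det\V_T$ over all sequences of $T$ arms.

\section{Related Work}

Scaling the UCB bonus by one random number goes back at least to RandUCB, of
Vaswani, Mehrabian, Durand and Kveton \cite{vaswani}. Their Theorem~3, for
linear bandits, is the closest earlier result to the theorem studied here. It
is in the tradition of Agrawal and Goyal \cite{agrawal}, who divide the arms
into saturated and unsaturated ones. It needs a truncation level for the weight
and pays $T$ times the probability of exceeding that level.

Abeille and Lazaric \cite{abeille} replace saturated arms by convexity of the
optimal value and an average over optimistic samples; see also the master
theorem of Janz, Litvak and Szepesv\'ari \cite{janz}. These proofs also confine
the perturbation to a high-probability set. Russo \cite{russo} uses Markov's
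inequality and an independent copy of the perturbation, and \cite{hu} follows
him.

Hamidi and Bayati \cite{hamidi-general} build a general theory on optimism in
expectation. Kitamura, Liu and Szepesv\'ari \cite{kitamura} obtain a short
UCB-style proof by designing an index whose mean is an upper confidence bound.
They compare the mean of the winning index with the mean index of a fixed arm.
In our notation this handles $\E w\ge1$, which excludes the Gaussian and
nondegenerate Bernoulli choices of \cite{hu}.

Lemma~\ref{lem:round} combines that comparison with the averaging of
\cite{abeille}. It can also be viewed as Russo's argument with the independent
copy integrated out at the start. The saving comes from making the comparison
at the pulled arm, after which the weight needs only a mean. The two other
ingredients are the confidence bound and the elliptical potential lemma that
ordinary UCB already needs \cite{abbasi,srinivas,whitehouse}. Our counterexample
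uses the known device of an uninformative arm that traps the learner, which
appears for Thompson sampling in \cite{hamidi-ts}.

\section{Generic-GP Algorithm}

Sections~\ref{sec:dist} and~\ref{sec:alg} describe the algorithm and the
correction. Section~\ref{sec:regret} contains the proof of the main theorem and
the counterexample. Section~\ref{sec:concrete} treats particular distributions.

\textbf{Notation.}
We write $\E_t$ and $\PP_t$ for conditioning on the past, that is, on
$\mathcal F_{t-1}$ and $w_1,\dots,w_{t-1}$. The standard normal density is
$\varphi$ and its upper tail is $\overline\Phi$.

\subsection{Exploration distributions}\label{sec:dist}

Given the past, the weight $w_t$ has a law $P_{w,t}$, which may depend on that
past. As in \cite{hu}, we assume $C_{1,t}:=\PP_t\{w_t\ge1\}>0$ and put
\[
C_{2,T}=\E\max_{t\le T}|w_t|,\qquad
C_{3,T}=\E\max_{t\le T}\xi_t+\max_{t\le T}\E\xi_t,\qquad
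\text{where }\xi_t=\frac{|w_t|}{C_{1,t}}.
\]
Since $\E_t\xi_t\ge1$, we have $C_{3,T}\ge1$.

\subsection{Generic-GP algorithm}\label{sec:alg}

Let $\beta_t(\delta)=R\sqrt{\log\det\V_t+2\log(1/\delta)}+D$. In round $t$,
Generic-GP draws $w_t$ and pulls
\[
X_t\in\operatorname*{arg\,max}_{x\in\X}\tilde f_t(x),\qquad
\tilde f_t=\hat f_{t-1}+w_tg_{t-1}.
\]
The algorithm presupposes that a maximizer exists and is chosen measurably.
Ties may be broken in any way. We consider two widths:
\begin{align*}
\text{original \cite{hu}:}\quad g_t&=\beta_t(1/2)\,\sigma_t,\\
\text{corrected:}\quad g_t&=\beta_t(\delta_t)\,\sigma_t,
\qquad\delta_t=\frac1{2\sqrt{1+\kappa t}}.
\end{align*}

The next two facts are standard \cite{abbasi,whitehouse} and hold for every
rule for choosing arms. Appendix~\ref{app:facts} proves them for completeness.

\begin{fact}[Confidence bound]\label{fact:conf}
Let $Z_t=\|\V_t^{1/2}(\hat f_t-f^*)\|$. Then $|\hat f_t-f^*|\le Z_t\sigma_t$ on
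$\X$, and $\PP\{Z_t>\beta_t(\delta)\}\le\delta$ for each $t\ge0$ and
$\delta\in(0,1)$.
\end{fact}

\begin{fact}[Elliptical potential]\label{fact:pot}
Every arm sequence satisfies $\sum_{t=1}^T\sigma_{t-1}(X_t)^2\le4\gamma_T$.
Moreover, $\log(1+\kappa T)\le2\gamma_T$ and
$\sum_{t=0}^{T-1}\kappa/(1+\kappa t)\le4\gamma_T$.
\end{fact}

Put $B_T=2R\sqrt{\gamma_T+1}+D$. For $t\le T$ we have
$\beta_t(1/2)\le\beta_t(\delta_t)\le R\sqrt{4\gamma_T+\log4}+D\le B_T$. Hence,
for either width,
\begin{equation}\label{eq:widths}
\sum_{t=1}^Tg_{t-1}(X_t)^2\le4B_T^2\gamma_T.
\end{equation}

\subsection{Regret bounds for Generic-GP algorithm}\label{sec:regret}

\begin{theorem}\label{thm:main}
For every sequence of exploration distributions, Generic-GP with the corrected
width satisfies
\[
\Reg(T)\le12\,C_{3,T}\,B_T\sqrt{T\gamma_T}.
\]
\end{theorem}

The explicit bound that \cite[Appendix~B]{hu} abbreviates as \eqref{eq:claim}
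has first term
$2(C_{2,T}+2C_{3,T})(R\sqrt{2\gamma_T+2\log2}+D)\sqrt{T\gamma_T}$. Our bound is
at most six times this term alone, for all values of the parameters.

The proof rests on an inequality for a single round.

\begin{lemma}\label{lem:round}
Let $\hat f,g$ be fixed bounded functions with $|\hat f-f^*|\le g$. Let $w$ have
finite mean $\mu$ and $p=\PP\{w\ge1\}>0$, and let $X$ maximize
$\tilde f=\hat f+wg$. Then
\[
\E[f^*(x_*)-f^*(X)]\le\E[a\,g(X)],\qquad
a=1+w+\frac{w-\mu}{p}\one{w\ge1}.
\]
\end{lemma}

\begin{proof}
Let $v=\E\tilde f(X)$. Every arm $x$ satisfies
$\hat f(x)+\mu g(x)=\E\tilde f(x)\le v$. So on $\{w\ge1\}$,
\[
f^*(x_*)\le\tilde f(x_*)\le\tilde f(X)\le v+(w-\mu)g(X).
\]
Average over this event, and use $v\le\E[f^*(X)+(1+w)g(X)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $C_{3,T}<\infty$, and let
$a_t=1+w_t+(w_t-\E_tw_t)\one{w_t\ge1}/C_{1,t}$. The past determines whether
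$Z_{t-1}\le\beta_{t-1}(\delta_{t-1})$. If this holds, Lemma~\ref{lem:round}
applies under $\E_t$. It fails with probability at most $\delta_{t-1}$, and the
round then costs at most $2D\sqrt\kappa$. Therefore
\begin{equation}\label{eq:master}
\begin{aligned}
\Reg(T)&\le\E\sum_{t=1}^T|a_t|\,g_{t-1}(X_t)
+D\sum_{t=0}^{T-1}\sqrt{\frac{\kappa}{1+\kappa t}}\\
&\le2B_T\sqrt{\gamma_T}\;\E\Big[\Big(\sum_{t=1}^Ta_t^2\Big)^{1/2}\Big]
+2D\sqrt{T\gamma_T},
\end{aligned}
\end{equation}
by Cauchy--Schwarz, \eqref{eq:widths} and Fact~\ref{fact:pot}. As
$D\le C_{3,T}B_T$, it remains to show $\E\max_t|a_t|\le5C_{3,T}$.

We have $|a_t|\le1+2\xi_t+\E_t\xi_t$, so it suffices that
$\E\max_t\E_t\xi_t\le2C_{3,T}$. This is immediate if the distributions are fixed
in advance. In general, let $m_0=0$ and $m_t=\max_{s\le t}\xi_s$. For all
$t\le T$,
\[
\E_t\xi_t\le m_{t-1}+\E_t[m_t-m_{t-1}]\le m_T+\sum_{s=1}^T\E_s[m_s-m_{s-1}],
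\]
and the right side has mean $2\E m_T\le2C_{3,T}$.
\end{proof}

The last display proves a classical inequality for predictable projections; see
\cite{delbaen}. The correction can also be moved from the algorithm into the
exploration condition.

\begin{corollary}\label{cor:original}
Let $\tau_t=\beta_{t-1}(\delta_{t-1})/\beta_{t-1}(1/2)$. Generic-GP with the
original width satisfies the bound of Theorem~\ref{thm:main} if $C_{1,t}$ is
redefined as $\PP_t\{w_t\ge\tau_t\}$ and is positive. If $K(x,x)$ is constant,
the threshold $\sqrt2$ may be used in place of $\tau_t$.
\end{corollary}

\begin{proof}
The original width with weight $w_t$ gives the same index as the corrected
width with weight $w_t/\tau_t$, and $|w_t/\tau_t|\le|w_t|$. If
$K(x,x)\equiv\kappa$, then
$\det\V_t\ge1+\operatorname{tr}(\V_t-I)=1+\kappa t$, so every $\tau_t$ is at
most $\sqrt2$.
\end{proof}

Some correction is unavoidable. The next instance uses the linear kernel, to
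which \cite[Theorem~3]{hu} explicitly applies \eqref{eq:claim}.

\begin{theorem}\label{thm:counter}
Let $\X=\{0,1\}$, $K(x,x')=xx'$, $f^*(x)=x$ and $R=D=1$, with independent
standard normal noise. Suppose $w_t\le W$ for all $t$, where $W\ge1$ is a
constant. Then Generic-GP with the original width has
\[
\Reg(T)\ge C_{1,1}\,\overline\Phi(4W+1)\,(T-1).
\]
\end{theorem}

\begin{proof}
Since $k_0=0$, arm $0$ always has index $0$, and pulling it changes neither the
estimate nor the width. If $w_1\ge1$, the first pull is arm $1$, after which
\[
\hat f_1(1)=Y_1/2,\qquad g_1(1)=\big(\sqrt{\log8}+1\big)/\sqrt2<2.
\]
If also $Y_1\le-4W$, then $\hat f_1(1)+wg_1(1)<0$ for every $w\le W$. By
induction every later pull is arm $0$, at cost $1$. The two events occur
together with probability $C_{1,1}\overline\Phi(4W+1)$.
\end{proof}

In this instance $\gamma_T=\frac12\log(1+T)$. For $w_t\equiv1$ we have
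$C_{2,T}=1$ and $C_{3,T}=2$, so \eqref{eq:claim} would give
$O(\sqrt T\log T)$, contradicting Theorem~\ref{thm:counter}.

\paragraph{Remarks.}
(1) The faulty step of \cite{hu} is in the proof of its Lemma~4. There the ghost
index $\hat f_{t-1}+\tilde w_tg_{t-1}$ is introduced, and the unconditional mean
of its maximum is equated with the mean given $(X_t,\tilde f_t)$. But the two
indices share $\hat f_{t-1}$ and $g_{t-1}$, so they are independent only given
the past. Conditioning on the past repairs this step, but the probability of
optimism can then be zero.

(2) Requiring a strictly positive definite kernel does not restore
\eqref{eq:claim} with a universal constant. In the example take $T\ge2$ and
$w_t\equiv1$, change $K(0,0)$ to $1/T$, and make arm $0$ noiseless. The first
pull is still arm $1$, and arm $0$ always has a nonnegative index. Until arm $1$
is pulled again, $\det\V_t\le4$ for $t\le T$, so
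$g_t(1)\le(\sqrt{\log16}+1)/\sqrt2<2$. The same lower bound follows, while
$\gamma_T\le\frac12\log(2+2T)$.

\subsection{Concrete GP algorithms}\label{sec:concrete}

\paragraph{Simple-UCB, Simple-Bernoulli and Simple-Categorical.}
These three algorithms of \cite{hu} have weights in $[0,1]$, equal to $1$ with
conditional probability $p_t>0$. Simple-UCB has $p_t=1$.

\begin{theorem}\label{thm:bounded}
With the corrected width, each of them satisfies
$\Reg(T)\le8B_T\big(\gamma_T\sum_{t=1}^T\E[1/p_t]\big)^{1/2}$.
\end{theorem}

\begin{proof}
Here $0\le a_t\le2+\one{w_t=1}/p_t$, so $\E_ta_t^2\le8+1/p_t\le9/p_t$. Apply
Jensen's inequality in \eqref{eq:master}.
\end{proof}

\paragraph{Simple-Gaussian.}
This algorithm draws $w_t\sim\mathcal N(0,1)$. Its occasional large weights let
it escape the trap of Theorem~\ref{thm:counter}, so it needs no correction.

\begin{theorem}\label{thm:gauss}
With the original width, Simple-Gaussian satisfies
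$\Reg(T)\le cB_T\sqrt{T\gamma_T}$ for an absolute constant $c$.
\end{theorem}

The proof, in Appendix~\ref{app:gauss}, applies Lemma~\ref{lem:round} to the
width enlarged to cover the actual estimation error.

\section{Conclusion and Future work}

For an arbitrary exploration distribution, the usual UCB proof goes through with
the factor $2$ in front of the width replaced by the random factor $a_t$. This
gives the bound of \cite{hu} once the failure probability in the width decays.
We have not determined whether \eqref{eq:claim} holds with both the original
width and the threshold $1$ in the special case $K(x,x)\equiv1$. Our
counterexamples lie outside that case, and Corollary~\ref{cor:original} uses a
larger threshold.

\appendix

\section{Useful facts}\label{app:facts}

The arguments in this section are the standard ones \cite{abbasi}. Put
$s_t=\sigma_{t-1}(X_t)\le1$. A rank-one update gives
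$\det\V_t=(1+s_t^2)\det\V_{t-1}$.

\begin{proof}[Proof of Fact~\ref{fact:conf}]
The first claim is Cauchy--Schwarz. Let $S_t=\sum_{i\le t}\varepsilon_ik_{X_i}$
and $Q_t=\|\V_t^{-1/2}S_t\|^2$. Since $\V_t(\hat f_t-f^*)=S_t-f^*$ and
$\V_t\succeq I$, we have $Z_t\le\sqrt{Q_t}+D$. If $R=0$ then $Q_t=0$, so assume
$R>0$. With $h_t=\langle k_{X_t},\V_{t-1}^{-1}S_{t-1}\rangle$, the
Sherman--Morrison formula gives
\[
Q_t-Q_{t-1}=\varepsilon_t^2-\frac{(\varepsilon_t-h_t)^2}{1+s_t^2}.
\]
Set $M_t=e^{Q_t/(2R^2)}/\sqrt{\det\V_t}$, and let $\nu_t$ be the law
$\mathcal N(h_t,R^2s_t^2)$. A Gaussian integral shows that
\[
\frac{M_t}{M_{t-1}}
=\int\exp\Big(\frac{\lambda\varepsilon_t-\lambda^2/2}{R^2}\Big)\,\nu_t(d\lambda).
\]
The law $\nu_t$ is determined by $(\mathcal F_{t-1},X_t)$, so by
\eqref{eq:noise} this ratio has conditional mean at most $1$. Hence
$\E M_t\le M_0=1$. With probability at least $1-\delta$ we therefore have
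$M_t\le1/\delta$, which says that $\sqrt{Q_t}+D\le\beta_t(\delta)$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:pot}]
As $u\le2\log(1+u)$ on $[0,1]$, we have
$\sum_{t\le T}s_t^2\le2\log\det\V_T\le4\gamma_T$. For the other claims, consider
the sequence that repeats one arm $x$, and let $q=K(x,x)$. Then $\det\V_T=1+qT$
and $\sigma_t(x)^2=q/(1+qt)$. Let $q$ tend to $\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\begin{proof}
Let $g_t$ be the original width, and put
$\rho_t=\max\{1,Z_{t-1}/\beta_{t-1}(1/2)\}$. The past determines $\rho_t$, and
$|\hat f_{t-1}-f^*|\le\rho_tg_{t-1}$ always holds. Lemma~\ref{lem:round}, with
width $\rho_tg_{t-1}$ and weight $w_t/\rho_t$, gives
\[
\E_t[f^*(x_*)-f^*(X_t)]\le\E_t[b_t\,g_{t-1}(X_t)],\qquad
b_t=\rho_t+w_t+\frac{w_t\one{w_t\ge\rho_t}}{\overline\Phi(\rho_t)}.
\]
For $u\ge1$ we have $\E[w_t^2\one{w_t\ge u}]=u\varphi(u)+\overline\Phi(u)$ and
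the standard tail bound
$\overline\Phi(u)\ge u\varphi(u)/(1+u^2)\ge\varphi(u)/(2u)$. Thus, for an
absolute constant $c_1$,
\[
\E_tb_t^2\le3\Big(\rho_t^2+1+\frac{6\rho_t^3}{\varphi(\rho_t)}\Big)
\le c_1e^{0.6\rho_t^2}.
\]
Also $\beta_{t-1}(2^{-u^2})\le u\,\beta_{t-1}(1/2)$ for $u\ge1$, so
Fact~\ref{fact:conf} yields $\PP\{\rho_t>u\}\le2^{-u^2}$. Since $\log2>0.6$, it
follows that $\E b_t^2\le c_2$ for an absolute constant $c_2$. Cauchy--Schwarz
and \eqref{eq:widths} now give $\Reg(T)\le2B_T\sqrt{c_2T\gamma_T}$.
\end{proof}

\end{document}
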